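# WHICH DISCOUNTED BANDITS WITH DEPENDENT ARMS HAVE AN INDEX?

Claude

*Autonomous unpublished manuscript*

For the Bernoulli bandit with $k$ arms and geometric discounting, we determine all joint priors under which an index design is optimal whatever separate evidence has been obtained about each arm. The only assumption is that no arm is superfluous. With two arms the answer is a class which contains the independent priors, the two-point priors and many smooth dependent priors. With three or more arms there are exactly four families, and a prior with a positive density has an index only if the arms are independent. One formula gives the index in every case.

*AMS subject classifications.* 62L05, 90C40, 62F15.

*Key words and phrases.* Bayes sequential design, dependent arms, Gittins index, myopic design.

## 1. Introduction.

Consider $k$ Bernoulli arms whose success probabilities $x_1,\dots,x_k$ have a joint prior distribution $\mu$. One arm is played each day, the outcomes are independent given the $x_i$, and a success on day $n$ is worth $\beta^{n-1}$, where $0<\beta<1$. An index design assigns each arm a priority which changes only with the evidence on that arm, and plays an arm of highest priority. When such a design is optimal, the problem separates into $k$ problems with one arm each.

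Gittins and Jones (1974) prove that an index design is optimal when the $x_i$ are independent; see also Gittins (1979). Nash (1980) extends the theorem to independent processes whose rewards are multiplied by factors depending on the other processes. Exact results for dependent arms have developed separately. Feldman (1962) shows that the myopic design is optimal for a symmetric two-point prior. Rodman (1978) extends this to $k$ arms of which one differs from the rest, and Chen, Lin and Zhang (2022) treat Feldman's problem with general utilities. Kelley (1974) studies general two-point priors with a finite horizon. For the discounted two-point problem, Kakigi (1983) proves that a threshold design is optimal and Keener (1985) expresses the threshold through ladder variables. Presman and Sonin (1990) study finitely many hypotheses.

Kakigi points out that dependence separates his problem from that of Gittins. This raises the question of how much independence the index theorem needs. Two of its other assumptions are known to be essentially necessary: geometric discounting (Berry and Fristedt, 1985, Chapter 6) and the absence of switching costs (Banks and Sundaram, 1994). We know of no corresponding result for independence.

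This paper answers the question for Bernoulli arms. With two arms, an index exists exactly when
$$(x_1-x_2)\mu=\alpha_1\otimes\nu_2-\nu_1\otimes\alpha_2 \tag{1.1}$$
for some signed measures $\alpha_i$ and nonnegative measures $\nu_i$. Both Gittins's priors and Kakigi's have this form. With three or more arms, an index exists exactly when $\mu$ is, up to reweighting the separate arms and changing the mass on the diagonal $\{x_1=\dots=x_k\}$, of one of the following types.

- **I.** The $x_i$ are independent.
- **II.** For some constant $c$, at most one $x_i$ differs from $c$.
- **III.** The $x_i$ are exchangeable and take two values $a>b$.
- **IV.** After renumbering, $b\le x_k\le a$ for constants $a>b$, and given $x_k$ the other $x_i$ are independent, with values in $\{a,b\}$ and mean $x_k$.

Precise definitions are given in Section 2. The index is constructed in Section 3, the classification is proved in Section 4, and special cases are worked out in Section 5.

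## 2. Preliminaries.

Let $C$ be the cone of bounded nonnegative Borel functions on $[0,1]$, with the uniform norm, and let $C^\circ$ consist of those bounded away from zero. Measures are finite and may be signed. We write $w(u)=\int u\,dw$ and regard a measure on $[0,1]^n$ as a multilinear form in $n$ functions. Let $\ker w$ be the space of bounded Borel functions annihilated by $w$. Call $w$ *two-signed* if its positive and negative parts are both nonzero. If $w$ is two-signed or zero, then $\ker w$ meets $C^\circ$ and is therefore spanned by $C\cap\ker w$.

A *state* is a point $u=(u_1,\dots,u_k)\in C^k$, where $u_i$ is the likelihood of the evidence on arm $i$. The unnormalized posterior is $\mu_u=u_1(x_1)\cdots u_k(x_k)\mu$. Its mass is denoted by $|u|$, and all expected payoffs at $u$ are multiplied by $|u|$. Put
$$r_i(u)=\int x_i\,d\mu_u,\qquad D_{ij}=(x_i-x_j)\mu,$$
$$P_if(u)=f(\dots,xu_i,\dots)+f(\dots,(1-x)u_i,\dots).$$
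Thus $D_{ij}(u)=r_i(u)-r_j(u)$. By the contraction argument of Blackwell (1965), the optimal return $V$ is the only solution of $V=\max_i(r_i+\beta P_iV)$ which is bounded by a multiple of $|u|$. The loss from beginning with arm $i$ is
$$G_i=V-r_i-\beta P_iV\ge0,$$
and arm $i$ is *optimal* at $u$ if $G_i(u)=0$. Both $V$ and $r_i+\beta P_iV$ are suprema of $\mu_u$-integrals of functions with values in $[0,1/(1-\beta)]$. Hence $G_i$ is positively homogeneous in each $u_l$ and is a Lipschitz function of $\mu_u$ in total variation.

**DEFINITION.** The prior $\mu$ is *indexable* for $\beta$ if there are maps $I_1,\dots,I_k$ from $C$ to a totally ordered set such that, at every state $u$, every arm maximizing $I_i(u_i)$ is optimal. An arm is *superfluous* if there is no state at which it is the only optimal arm.

The $I_i$ may depend on $\mu$ and $\beta$ in any way, and no regularity is required of them. An arm $i$ with positive probability of being strictly best is not superfluous: take $u_i=1_{(c,1]}$ and $u_l=1_{[0,c]}$ for $l\ne i$, with a suitable $c$.

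The definition concerns all states, as the classical theorems do. Reweighting an independent prior gives an independent prior, and reweighting a two-point prior only changes its two weights. We do not classify optimality along the paths from a single prior, which can be accidental. For instance, on $\{0,1\}^k$ it survives all small perturbations of an independent prior with distinct means in $(0,1)$.

It would be enough, however, to require an index when each $u_i$ is a nonnegative combination of polynomials $x^m(1-x)^n$, that is, the likelihood of an imperfect report of earlier plays. To see this, approximate each $u_i\in C$ in $L^1$ of the $i$th marginal by a uniformly bounded sequence of such polynomials, and compare the sequences of indices along a free ultrafilter. An arm which is maximal in this order is optimal at infinitely many of the approximating states, and hence at $u$.

For a finite word $e$ of successes and failures, let $|e|$ be its length and $\ell_e(x)$ its probability. A *stopping rule* $\sigma$ is the set of words after which play continues. It contains the empty word and all prefixes of its members. Let $\partial\sigma$ be the set of words at which it stops, and define
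$$A_i^\sigma f(u)=\sum_{e\in\sigma}\beta^{|e|}f(\dots,u_i\ell_e,\dots),\qquad B_i^\sigma f(u)=\sum_{e\in\partial\sigma}\beta^{|e|}f(\dots,u_i\ell_e,\dots),$$
$$h_\sigma=\sum_{e\in\sigma}\beta^{|e|}\ell_e .$$
Then $1\le h_\sigma\le1/(1-\beta)$. The stopping rules form a compact space in the product topology, and $\sigma\mapsto h_\sigma$ is continuous. On functions bounded by a multiple of $|u|$ these operators commute, and $A_i^\sigma(1-\beta P_i)=1-B_i^\sigma$. If $f$ is one of the $r_l$, then $A_i^\sigma$ simply replaces $u_i$ by $u_ih_\sigma$, and $(1-B_i^\sigma)f=(1-\beta)A_i^\sigma f$.

When two arms $i,j$ are singled out, a state is written $(u,v,z)$, with $u$ for arm $i$, $v$ for arm $j$ and $z$ for the rest. The next lemma is a summed form of the interchange of two plays used by Feldman (1962) and Kakigi (1983, equation (3.1)).

**LEMMA 1.** *For every prior and all stopping rules $\sigma,\tau$,*
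$$(1-\beta)D_{ij}(uh_\sigma,vh_\tau,z)=\big[(1-B_i^\sigma)A_j^\tau G_j-(1-B_j^\tau)A_i^\sigma G_i\big](u,v,z). \tag{2.1}$$

**PROOF.** Since $(1-B_i^\sigma)V=A_i^\sigma(r_i+G_i)$,
$$(1-B_j^\tau)(1-B_i^\sigma)V=(1-\beta)A_i^\sigma A_j^\tau r_i+(1-B_j^\tau)A_i^\sigma G_i .$$
Subtract the same equation with the two arms exchanged. □

We also use these operators, without subscripts, for a single arm. For a measure $w$ on $[0,1]$ let
$$S_w(u)=\max_\sigma w(uh_\sigma).$$
This optimal stopping value satisfies $S_w=w+\beta PS_w^+$. Applying $A^\sigma$ to $(1-\beta P)S_w^+=w+S_w^-$ gives
$$S_w(u)-w(uh_\sigma)=\sum_{e\in\sigma,\ |e|>0}\beta^{|e|}S_w^-(u\ell_e)+\sum_{e\in\partial\sigma}\beta^{|e|}S_w^+(u\ell_e). \tag{2.2}$$
So $\sigma$ is optimal if and only if, after its first play, it continues only where $S_w\ge0$ and stops only where $S_w\le0$.

## 3. General form of the index.

The following theorem says that an index exists as soon as the posterior means are ordered like ratios of linear functionals. A ratio $c/0$ is read as $+\infty$ if $c>0$ and as $-\infty$ otherwise.

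**THEOREM 1.** *Suppose there are measures $\alpha_i$ and $\nu_i\ge0$ such that, for all states $u$ and all $i\ne j$,*
$$\alpha_i(u_i)\nu_j(u_j)\ge\nu_i(u_i)\alpha_j(u_j)\quad\text{implies}\quad r_i(u)\ge r_j(u). \tag{3.1}$$
*Then $\mu$ is indexable for every $\beta$, with*
$$I_i(u_i)=\max_\sigma\frac{\alpha_i(u_ih_\sigma)}{\nu_i(u_ih_\sigma)}. \tag{3.2}$$

The ratio in (3.2) has the form of the index of Nash (1980), and the proof adapts the interchange argument of Gittins and Jones (1974). Unlike Nash's model, (3.1) does not require the remaining arms to enter through a product. This is needed for types III and IV.

**PROOF.** Rank the arms by (3.2), breaking ties in a fixed order. Let $W$ be the return from always playing the first-ranked arm, and put $W_j=r_j+\beta P_jW$. Fix a state $u$ at which $i\ne j$ ranks first, and let $\lambda=I_i(u_i)$. Let $\sigma$ play arm $i$ once and continue while its index exceeds $\lambda$ or equals $+\infty$. Let $\tau$ play arm $j$ once and continue while it ranks first, the other arms being held as in $u$. Put $\phi=u_ih_\sigma$ and $\psi=u_jh_\tau$.

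If $\lambda$ is finite, then $I_l>\lambda$ is equivalent to $S_{\alpha_l-\lambda\nu_l}>0$. Hence $\alpha_j(\psi)\le\lambda\nu_j(\psi)$, and (2.2) gives $\alpha_i(\phi)=\lambda\nu_i(\phi)$. If $\lambda=+\infty$, then (2.2) gives $\alpha_i(\phi)>0=\nu_i(\phi)$. If $\lambda=-\infty$, then $\nu_i(\phi)=\nu_j(\psi)=0$. In each case (3.1) shows that $A_i^\sigma A_j^\tau(r_i-r_j)(u)\ge0$.

When $\tau$ ends, arm $i$ again ranks first. Therefore, at $u$,
$$W=A_i^\sigma r_i+B_i^\sigma W,\qquad W_j=A_j^\tau r_j+B_j^\tau(A_i^\sigma r_i+B_i^\sigma W).$$
When $\sigma$ ends, the index of arm $i$ is at most $\lambda$, so at those states $W_j=A_j^\tau r_j+B_j^\tau W$. Combining the three equations,
$$(1-B_i^\sigma)(W-W_j)(u)=(1-\beta)A_i^\sigma A_j^\tau(r_i-r_j)(u)\ge0 .$$
Let $c\ge0$ be the least constant with $W_j(u)-W(u)\le c|u|$ at all states. Since $W_j=W$ where $j$ ranks first, the last display gives $c\le\beta c$. Thus $W=\max_jW_j$, and $W=V$. The order used for ties was arbitrary, so every arm of largest index is optimal. □

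## 4. The indexable priors.

Say that $\mu$ is *equivalent* to a prior $\mu'$ if $\mu=\mu'_u$ off the diagonal $\{x_1=\dots=x_k\}$ for some $u\in(C^\circ)^k$.

**THEOREM 2.** *Fix $\beta\in(0,1)$ and suppose that no arm is superfluous. The following statements are equivalent.*

(a) *$\mu$ is indexable for $\beta$.*

(b) *Condition (3.1) holds for some $\alpha_i$ and $\nu_i\ge0$.*

(c) *Either $k=2$ and (1.1) holds with $\nu_1,\nu_2\ge0$, or $k\ge3$ and $\mu$ is equivalent to a prior of type I, II, III or IV.*

*In that case (3.2) is an optimal index for every discount factor.*

The work lies in deducing (c) from (a). We show that the level sets of an arbitrary index are governed by linear stopping problems, and that each level forces $D_{ij}$ to vanish on a product of two hyperplanes. One level then suffices when $k=2$, and three levels suffice when $k\ge3$. We begin with two lemmas on stopping.

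**LEMMA 2.** *Let $m\ge|w|$ be a measure, and let $F:C\to[0,\infty)$ be positively homogeneous, Lipschitz in $L^1(m)$ and not identically zero. If $F=w+\beta PF$ wherever $F>0$, then $F=S_w^+$.*

**PROOF.** Let $E_+,E_-$ be a Hahn decomposition for $w$. Call a bounded function $g$ *adverse* if $g\le0$ on $E_+$ and $g\ge0$ on $E_-$. Let $c\ge0$ be the least constant such that $F(u+g)-F(u)\le c\,m(|g|)$ whenever $g$ is adverse and $u,u+g\in C$.

Suppose $F(u+g)>F(u)$, and let $t$ be the last point of $[0,1]$ with $F(u+tg)=F(u)$. The equation $F=w+\beta PF$ holds at $u+g$ and, by continuity, at $u+tg$. Since $w(g)\le0$ and both $xg$ and $(1-x)g$ are adverse, subtraction gives $F(u+g)-F(u)\le\beta c\,m(|g|)$. Hence $c=0$. So an adverse change increases neither $F$ nor $w+\beta PF$.

There is a $u_0\le1$ with $F(u_0)>0$, and $u_0-1_{E_+}$ is adverse, so $F(1_{E_+})>0$. Now let $F(u)=0$. By homogeneity and continuity, $F(u+t1_{E_+})>0$ for large $t$. At the last zero on this ray, $w+\beta PF=0$ by continuity. Therefore $(w+\beta PF)(u)\le0$. We have shown that $F=(w+\beta PF)^+$. This equation is a contraction on functions bounded by a multiple of $m(u)$, and $S_w^+$ also solves it. □

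**LEMMA 3.** *Given $w$ and $\phi\in C$, there are a $u\in C$ and a probability $\pi$ on the stopping rules optimal for $S_w(u)$ such that $\phi=\int uh_\sigma\,\pi(d\sigma)$. In particular, $S_w(u)=w(\phi)$.*

**PROOF.** The mixtures $h=\int h_\sigma\,\pi(d\sigma)$ form a compact convex set of continuous functions $h\ge1$. Choose one maximizing $w(\phi\log h)$, and put $u=\phi/h$. Differentiating in the direction of $h_\sigma-h$ gives $w(uh_\sigma)\le w(\phi)$ for every $\sigma$. The $\pi$-average of the left side is $w(\phi)$, so equality holds $\pi$-almost surely. □

In Lemmas 4–7, assume that $I_1,\dots,I_k$ is an optimal index and that no arm is superfluous. Then $\mu(x_i\ne x_j)>0$ for $i\ne j$, since otherwise $G_i=G_j$. Because
$$D_{ij}(x\phi,\psi,z)-D_{ij}(\phi,x\psi,z)=\int(x_i-x_j)^2\,d\mu_{(\phi,\psi,z)},$$
it follows that
$$D_{ij}(\cdot,\psi,z)\ \text{and}\ D_{ij}(\phi,\cdot,z)\ \text{are not both zero if }(\phi,\psi,z)\in(C^\circ)^k. \tag{4.1}$$

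For a level $\lambda$ in the ordered set, put $U_l=\{I_l\ge\lambda\}$ and $L_l=\{I_l\le\lambda\}$. Bars denote closures. By continuity,
$$G_i(u)=0\quad\text{if } u_i\in\bar U_i\text{ and }u_l\in\bar L_l\text{ for all }l\ne i. \tag{4.2}$$
Call a subset of $C$ *total* if no nonzero measure annihilates its intersection with $C^\circ$. A measure in several coordinates which vanishes on a product of total sets is zero. Call $v$ a *median* for arm $l$ if $\{I_l\ge I_l(v)\}$ and $\{I_l\le I_l(v)\}$ are both total.

**LEMMA 4.** *Every nonempty open subset of $C$ contains a median for each arm. There is a level $\lambda_0$ at which all the $U_l$ and $L_l$ are total.*

**PROOF.** We use the analytic curve device of Klee (1958). The open set contains a curve $v_t=v+\varepsilon e^{tx}$, $0\le t\le1$, with $v\in C$ and $\varepsilon>0$. A measure annihilating infinitely many of these $v_t$ annihilates all of them, by analyticity. Its moments of positive order then vanish, so it is a multiple of $\delta_0$, and hence zero. Thus every infinite subset of the curve is total.

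For each $n$, at most $n$ points of the curve have $n$ or fewer points of the curve weakly above them in index. The same holds with "below." So all but countably many $v_t$ are medians.

Arm $i$ is the only optimal arm on some product $\prod_lN_l^i$ of nonempty open sets, and there its index is strictly the largest. Choose medians $v^i\in N_i^i$, and let $\lambda_0=\min_iI_i(v^i)$ be attained at $i=j$. Then every $U_l$ is total, and so is $L_j$. For $l\ne j$, the set $L_l$ contains $N_l^j$ and is total. □

A level is *proper* for $(i,j)$ if $U_i$, $U_j$ and all the $L_l$ are total. Call $z$ *low* if $z_l\in L_l$ for all $l\ne i,j$. A two-signed measure $w$ *describes* arm $i$ at the given level if $S_w\ge0$ on $U_i$ and $S_w\le0$ on $L_i$. Adding $\varepsilon1_{E_+}$ strictly increases $S_w$, and adding $\varepsilon1_{E_-}$ strictly decreases it. Since $U_i\cup L_i=C$, a describing measure satisfies
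$$\bar U_i=\{S_w\ge0\},\qquad \bar L_i=\{S_w\le0\}. \tag{4.3}$$

Say that $D_{ij}$ *splits off* $x_i$ if it is the product of a measure $w$ in $x_i$ and a measure in the other coordinates. This happens exactly when, for some $w$, it vanishes whenever its $i$th argument lies in $\ker w$. The pair $(i,j)$ is *irreducible* if $D_{ij}$ splits off neither $x_i$ nor $x_j$.

**LEMMA 5.** *Fix a level proper for $(i,j)$. Let $w_i$ describe arm $i$ if some measure does, and let $w_i=0$ otherwise. Choose $w_j$ likewise.*

(a) *$D_{ij}(\phi,\psi,z)=0$ for all $\phi\in\ker w_i$, $\psi\in\ker w_j$ and all $z$.*

(b) *If $w_i,w_j\ne0$, then $D_{ij}(\phi,\psi,z)\ge0$ for low $z$ and all $\phi,\psi\in C$ with $w_i(\phi)\ge0=w_j(\psi)$.*

(c) *If $(i,j)$ is irreducible, then $w_i,w_j\ne0$, and $G_j(u,v,z)>0$ for some $u\in C$, $v\in\bar U_j$ and low $z$.*

**PROOF.** Call $(v,\tau)$ an *excursion* of arm $j$ if $v\in\bar L_j$, $v\ell_e\in\bar U_j$ for $e\in\tau$, and $v\ell_e\in\bar L_j$ for $e\in\partial\tau$. There is an excursion with $v\in C^\circ$. Indeed, a segment from $U_j\cap C^\circ$ to $L_j\cap C^\circ$ meets $\bar U_j\cap\bar L_j$, and from such a point one continues while in $U_j$.

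Given an excursion and a low $z$, put
$$F(u)=A_j^\tau G_j(u,v,z),\qquad w=(1-\beta)D_{ij}(\cdot,vh_\tau,z).$$
By (4.2), $F=0$ on $L_i$. By (2.1), with $\sigma$ a single play, and by (4.2), $F=w+\beta PF$ on $U_i$.

Suppose $w\ne0$. Then $F\not\equiv0$, because $U_i$ is total. Lemma 2 applies with $m$ a multiple of the $i$th marginal of $\mu$. It gives $F=S_w^+$ and hence $w+\beta PF=S_w$. So $S_w\ge0$ on $U_i$ and $S_w\le0$ on $L_i$. Moreover $w^+\ne0$ because $F\not\equiv0$, and then $w^-\ne0$ because $L_i$ meets $C^\circ$. We have shown that
$$\text{if }w\ne0,\text{ then }F\not\equiv0\text{ and }w\text{ describes arm }i. \tag{4.4}$$
The same holds with the arms exchanged. By (4.1), at least one of the two arms is therefore described.

Suppose that arm $j$ is described and arm $i$ is not. By Lemma 3, (2.2) and (4.3), every $\psi\in C\cap\ker w_j$ is a mixture of functions $vh_\tau$ coming from excursions. By (4.4), $D_{ij}(\cdot,\psi,z)=0$ for low $z$. The opposite case is symmetric.

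Suppose that both arms are described, and that $\phi,\psi\in C$ satisfy $w_i(\phi)\ge0=w_j(\psi)$. Lemma 3 writes $\phi$ and $\psi$ as mixtures of functions $uh_\sigma$ and $vh_\tau$. Each $(v,\tau)$ is an excursion, and each $\sigma$ plays only in $\bar U_i$ and stops only in $\bar L_i$. For low $z$, (4.2) reduces (2.1) to
$$(1-\beta)D_{ij}(uh_\sigma,vh_\tau,z)=A_j^\tau G_j(u,v,z)\ge0 .$$
This proves (b). If $w_i(\phi)=0$, then $u\in\bar L_i$ and the right side vanishes.

In all cases, then, (a) holds for nonnegative $\phi,\psi$ and low $z$. It follows in general by linearity and totality.

Finally, let the pair be irreducible. By (a), neither $w_i$ nor $w_j$ is zero. If $w=0$ for all excursions and all low $z$, the mixture argument above shows that $D_{ij}$ splits off $x_j$. So some $F$ is not identically zero, which proves (c). □

Call $(i,j)$ *detached* if, conditionally on $x_i\ne x_j$, the pair $(x_i,x_j)$ is independent of the remaining coordinates.

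**LEMMA 6.** *Every irreducible pair is detached.*

**PROOF.** Let $\lambda$ be proper for $(i,j)$, and take $(u,v,z)$ from Lemma 5(c). After a small perturbation, $v\notin\bar L_j$ and $u$ is a median for arm $i$. Arm $j$ is not optimal and $z$ is low, so $I_i(u)>I_j(v)>\lambda$. Symmetrically, there are a median $v'$ for arm $j$ and a $u'\notin\bar L_i$ with $I_j(v')>I_i(u')>\lambda$.

The level $\lambda'=\min\{I_i(u),I_j(v')\}$ is proper. Passing from $\lambda$ to $\lambda'$ adds $v$ to $\bar L_j$ or $u'$ to $\bar L_i$. Starting from $\lambda_0$ and doing this twice, we obtain three proper levels along which $\bar L_i\times\bar L_j$ strictly increases. Denote the describing measures by $(w_i,w_j)$, $(w_i',w_j')$ and $(w_i'',w_j'')$.

The measure $w_i'$ is not a negative multiple of $w_i$, since the indicator of a negative Hahn set of $w_i$ lies in $\bar L_i$ at both levels. Positive multiples give the same $\bar L_i$. So for at least one of the two arms, the first two measures are not proportional. If, say, $w_i,w_i'$ were proportional and $w_j,w_j'$ were not, then $\ker w_j+\ker w_j'$ would be the whole space, and $D_{ij}$ would split off $x_i$ by Lemma 5(a). The same reasoning applies to any two of the levels. Hence the three measures of each arm are pairwise nonproportional.

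Consider a bilinear form vanishing on $\ker w_i\times\ker w_j$ and on $\ker w_i'\times\ker w_j'$. It vanishes whenever one argument lies in both kernels of its arm, so it is a combination of the four products of $w_i,w_i'$ with $w_j,w_j'$. The two conditions leave only $w_i\otimes w_j'$ and $w_i'\otimes w_j$. The first of these does not vanish on $\ker w_i''\times\ker w_j''$. So the forms satisfying all three conditions make up a space of dimension at most one.

By Lemma 5(a), every $D_{ij}(\cdot,\cdot,z)$ lies in this space. Thus $D_{ij}$ is the product of a measure in $(x_i,x_j)$ and a measure in the remaining coordinates. Divide by $x_i-x_j$ on $\{x_i\ne x_j\}$. □

From now on, let $w_1,\dots,w_k$ be chosen as in Lemma 5 at the level $\lambda_0$, and fix $\phi_l\in C^\circ\cap\ker w_l$. Since $D_{ij}\ne0$ and $D_{ij}(\phi_1,\dots,\phi_k)=0$,
$$\mu(x_i>x_j)>0\quad\text{for all }i\ne j. \tag{4.5}$$

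**LEMMA 7.** *If some pair is reducible, the arms can be numbered so that all pairs not containing $k$ are irreducible and*
$$D_{ik}=\omega_i\otimes\rho_i\qquad(i<k), \tag{4.6}$$
*where $\omega_i$ is a two-signed measure in $x_i$ and $\rho_i\ge0$ is a measure in the other coordinates.*

**PROOF.** Write $i\to j$ if $D_{ij}$ vanishes whenever $u_i\in\ker w_i$. Then $D_{ij}=w_i\otimes\rho$ and $w_i\ne0$. Every reducible pair carries an arrow. Indeed, if $D_{ij}=w\otimes\rho$ with $w$ a measure in $x_i$, then either $w$ vanishes on $\ker w_i$ and $i\to j$, or Lemma 5(a) gives $j\to i$.

For distinct $i,j,l$, integrating $D_{jl}$ against $\phi_i(x_i)$ leaves a nonzero measure, because $\phi_i>0$. Since $D_{jl}=D_{il}-D_{ij}$, at most one arrow leaves each arm.

Number the arms so that $1\to k$, and let $1<j<k$. Integrate $D_{jk}=D_{j1}+D_{1k}$ against $\phi_1$. By Lemma 5(a), the resulting nonzero measure vanishes whenever $u_j\in\ker w_j$. If $(j,k)$ were irreducible, Lemma 6 would give $D_{jk}=M\otimes\rho$ with $M$ a measure in $(x_j,x_k)$, and $M$ would split off $x_j$. This is a contradiction. Also $k\to j$ is impossible, by (4.1) applied at $(\phi_1,\dots,\phi_k)$. So $j\to k$ for every $j<k$, and no other arrows leave these arms.

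It remains to show that $\rho$ has one sign in $D_{ik}=w_i\otimes\rho$. Otherwise, let $p^\pm$ be the means of $x_i$ under the normalized $w_i^\pm$, and $q^\pm$ the means of $x_k$ under the normalized $\rho^\pm$. The sign of $D_{ik}$ is that of $x_i-x_k$. This gives $p^+>q^+>p^->q^->p^+$, which is absurd. Take $\omega_i=\pm w_i$. □

The last lemma concerns only the prior. Null sets are ignored in its proof and in the proof of the theorem.

**LEMMA 8.** *Let $k\ge3$. If (4.5) holds and every pair is detached, then $\mu$ is equivalent to a prior of type I, II or III.*

**PROOF.** *Case 1: three coordinates, say $x_1,x_2,x_3$, are distinct with positive probability.* Let $\nu_1$ be the law of $x_1$ given $x_2\ne x_3$, and define $\nu_2,\nu_3$ similarly.

At most one of these laws is a point mass. Suppose, for instance, that $\nu_2=\delta_b$ and $\nu_3=\delta_c$. Then $x_1\ne x_3$ forces $x_2=b$, and $x_1\ne x_2$ forces $x_3=c$. The event $\{x_2\ne x_3,\ x_1\notin\{b,c\}\}$ has positive probability, and on it these implications give $(x_2,x_3)=(b,c)$. By detachment this holds whenever $x_2\ne x_3$, contrary to (4.5). So we may assume that $\nu_2$ and $\nu_3$ are nondegenerate.

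The law of $(x_1,x_2,x_3)$ has the form $m_{12}\otimes\nu_3$ on $\{x_1\ne x_2\}$ and $m_{13}\otimes\nu_2$ on $\{x_1\ne x_3\}$. Equate these on the intersection, integrate out $x_3$, and divide by $1-\nu_3\{x_1\}$, which is bounded away from zero. This shows that the law is $\eta\otimes\nu_2\otimes\nu_3$ on $\{x_1\ne x_2\}$ for some $\eta\ge0$. Likewise it is $\eta'\otimes\nu_2\otimes\nu_3$ on $\{x_1\ne x_3\}$, and comparison on the intersection gives $\eta=\eta'$. So the law is a product measure on the set $O$ where $x_1,x_2,x_3$ are not all equal. This settles Case 1 for $k=3$.

For $k>3$, let $y=(x_4,\dots,x_k)$ and let $f$ be bounded. By detachment, $E[f(y)\mid x_1,x_2,x_3]$ is a function $f_1(x_1)$ on $\{x_2\ne x_3\}$, a function $f_2(x_2)$ on $\{x_1\ne x_3\}$ and a function $f_3(x_3)$ on $\{x_1\ne x_2\}$. By Fubini's theorem, there is a point $(a_1,a_2,a_3)$ with distinct coordinates such that these identities hold there and almost everywhere on the three coordinate lines through it. The $f_i(a_i)$ have a common value. Every $x_3$ differs from $a_1$ or from $a_2$, so $f_3$ has this value almost everywhere, and similarly so do $f_1$ and $f_2$. Hence $\mu=\eta\otimes\nu_2\otimes\nu_3\otimes\pi$ on $O$, for a probability $\pi$ in $y$.

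Fix $l\ge4$, and let $m$ be the law of $(x_2,x_l)$ given $x_2\ne x_l$. Restrict $\mu$ to $\{x_2\ne x_l,\ x_1\ne x_3\}$ and integrate out $x_1$ and $x_3$. Detachment shows that, on $\{x_2\ne x_l\}$, the measure $\nu_2\otimes\pi$ is the product of $m$ and a measure in the rest of $y$. Integrating out $x_2$ and dividing by $1-\nu_2\{x_l\}$ shows that $x_l$ is independent of the rest of $y$ under $\pi$. So $\pi=\nu_4\otimes\dots\otimes\nu_k$, and $m$ is proportional to $\nu_2\otimes\nu_l$ on $\{x_2\ne x_l\}$. Under $m$ the coordinate $x_2$ is nondegenerate. Otherwise $\nu_l$, and then $m$, would be a point mass, contrary to (4.5).

On $\{x_2\ne x_l\}$, both $\mu$ and $\eta\otimes\nu_2\otimes\dots\otimes\nu_k$ are products of $m$ with a measure in the other coordinates. They agree where $x_2\ne x_1$, and $m(x_2\ne c)>0$ for every $c$. Hence they agree on all of $\{x_2\ne x_l\}$. These sets and $O$ cover the complement of the diagonal, so we have type I.

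*Case 2: the coordinates never take three distinct values.* Let $Z_{ij}$ be the set of numbers which belong to $\{x_i,x_j\}$ almost surely, given $x_i\ne x_j$. On $\{x_i\ne x_j\}$, every other coordinate lies in $\{x_i,x_j\}$ and is independent of $(x_i,x_j)$. It therefore lies in $Z_{ij}$, which has one or two elements.

Suppose first that some $Z_{ij}$ has one element, say $Z_{12}=\{c\}$. On $\{x_1\ne x_2\}$ exactly one coordinate differs from $c$. Call $i\in\{1,2\}$ *active* if this coordinate is $x_i$ with positive probability. Then $c\in Z_{il}$ for active $i$ and $l\ge3$.

Suppose that $E_l=\{x_1=x_2\ne x_l\}$ has positive probability. If $Z_{il}$ had two elements for each active $i$, these sets would coincide, as one sees on $E_l$. Then $\{x_1,x_2\}$ would be constant on $\{x_1\ne x_2\}$, contrary to $Z_{12}=\{c\}$. So $Z_{il}=\{c\}$ for some $i\in\{1,2\}$, and on $E_l$ every coordinate other than $x_l$ equals $c$. This gives type II.

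Suppose instead that every $Z_{ij}$ has two elements. By (4.5), $x_i$ is nondegenerate given $x_i\ne x_j$. Detachment then gives $\mu(x_i\ne x_j,\ x_i\ne x_l)>0$, whence $Z_{ij}=Z_{il}$. So off the diagonal all coordinates lie in one set $\{a,b\}$. By detachment and (4.5), there are constants $\kappa_{ij}\in(0,\infty)$ with
$$\mu(x_i=a,x_j=b,y)=\kappa_{ij}\,\mu(x_i=b,x_j=a,y)$$
for all values $y$ of the other coordinates. Take an atom at which $x_i,x_j,x_l$ are not all equal, and move the odd value around these three places. This gives $\kappa_{ij}\kappa_{jl}\kappa_{li}=1$, so $\kappa_{ij}=\kappa_i/\kappa_j$ for some positive $\kappa_i$. Reweighting each arm $i$ by $1/\kappa_i$ at $a$ makes the off-diagonal part of $\mu$ exchangeable. This gives type III. □

**PROOF OF THEOREM 2.** Theorem 1 shows that (b) implies (a), and it gives the last assertion.

*(c) implies (b).* For $k=2$ this is immediate. Condition (3.1) is preserved under equivalence, since the diagonal does not affect the $D_{ij}$ and a reweighting can be absorbed into $\alpha_i$ and $\nu_i$. With $\mu_i$ the $i$th marginal, make the following choices.

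| Type | $\alpha_i$ | $\nu_i$ |
|---|---|---|
| I | $x\mu_i$ | $\mu_i$ |
| II | $(x-c)\mu_i$ | $\delta_c$ |
| III, and IV with $i<k$ | $\delta_a$ | $\delta_b$ |
| IV with $i=k$ | $\mu_k$ | $\mu_k$ |

Except for the pairs $(i,k)$ in type IV, $D_{ij}$ is the product of $\alpha_i\otimes\nu_j-\nu_i\otimes\alpha_j$ and a nonnegative measure in the other coordinates. This gives (3.1). In type IV, the conditional odds of $x_i=a$ against $x_i=b$ are $(x_k-b):(a-x_k)$. Hence $D_{ik}=(\delta_a-\delta_b)\otimes\rho$ with $\rho\ge0$. This gives (3.1) for $(i,k)$ and $(k,i)$ when $\mu_k(u_k)>0$, and otherwise all the $r_l(u)$ vanish.

*(a) implies (c) when $k=2$.* If the pair is reducible, (4.6) is of the form (1.1) with $\nu_1=0$. Otherwise $w_1$ and $w_2$ are two-signed, and Lemma 5(a) gives
$$D_{12}=w_1\otimes a_2-a_1\otimes w_2$$
for some measures $a_1,a_2$. By Lemma 5(b), $a_i\ge0$ on $C\cap\ker w_i$.

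Let $\phi,\psi\in C$ with $w_1(\phi)\ge0\ge w_2(\psi)$. Decompose them in $C$ as $\phi=\phi_0+\phi_+$ and $\psi=\psi_0+\psi_-$, where $w_1(\phi_0)=w_2(\psi_0)=0$, $\phi_+$ is carried by the positive Hahn set of $w_1$, and $\psi_-$ by the negative Hahn set of $w_2$. By (4.2) and (4.3), arm 1 is optimal at every state $(\phi_+\ell_e,\psi_-)$. At $(\phi_+,\psi_-)$, playing arm 1 forever is therefore at least as good as playing arm 2 forever, so $D_{12}(\phi_+,\psi_-)\ge0$. Hence
$$D_{12}(\phi,\psi)=w_1(\phi)a_2(\psi_0)-a_1(\phi_0)w_2(\psi)+D_{12}(\phi_+,\psi_-)\ge0 .$$
The same holds with the arms exchanged.

On $C^2$ put $w=w_1(\phi)+w_2(\psi)$ and $a=a_1(\phi)+a_2(\psi)$. Where $w=0$ we have $D_{12}=w_1(\phi)\,a$, so the preceding inequalities show that $a\ge0$ there. Consequently every value of $a/w$ on $\{w<0\}$ is at most every value on $\{w>0\}$. A number $t$ between these two sets of values satisfies $a-tw\ge0$ on $C^2$. Then (1.1) holds with $\alpha_i=w_i$ and $\nu_i=a_i-tw_i\ge0$.

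*(a) implies (c) when $k\ge3$.* If all pairs are irreducible, apply Lemmas 6 and 8. Otherwise use Lemma 7 and write $t=x_k$. Then
$$\mu=(x_i-t)^{-1}\omega_i\otimes\rho_i\quad\text{on }\{x_i\ne t\},\qquad i<k. \tag{4.7}$$
If $t$ is degenerate under every $\rho_i$, the pairs $(i,k)$ are detached as well, and Lemma 8 applies again. So suppose that $t$ is nondegenerate under $\rho_1$.

Fix $1<j<k$ and condition on $x_1\ne x_j$. By Lemma 6, $t$ is then independent of $(x_1,x_j)$. It is nondegenerate by (4.7), since $\omega_1$ is not carried by a single point.

We claim that, under this conditioning, neither $x_1$ nor $x_j$ equals $t$. Otherwise $x_i$ and $t$ have a common atom $c$, for $i=1$ or $i=j$. Then $\mu(x_i=c\ne t)>0$, so $\omega_i\{c\}\ne0$. Since $D_{ik}$ vanishes on $\{x_i=t\}$, it follows that $\rho_i(t=c)=0$. Thus $t=c$ forces $x_i=c$. By independence, $x_i=c$ throughout $\{x_1\ne x_j\}$, which contradicts the irreducibility of $(1,j)$.

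Under the same conditioning, the law of $x_1$ given all other coordinates is therefore proportional to $(x_1-t)^{-1}\omega_1(dx_1)$ on $\{x_1\ne x_j\}$. By detachment, for almost every $x_j$ it is the same for two different values $t,t'$. The ratio $(x_1-t)/(x_1-t')$ is one-to-one, so the restriction of $\omega_1$ to $\{x_1\ne x_j\}$ is a single atom. Hence $\omega_1$ consists of two atoms $a>b$, and $\{x_1,x_j\}=\{a,b\}$ whenever $x_1\ne x_j$. The same argument applies to $\omega_j$. Thus, for every $i<k$,
$$\omega_i=p_i\delta_a-q_i\delta_b,\qquad p_i,q_i>0 .$$

Off the diagonal we have $x_1\ne t$, by the claim. So there $b<t<a$ and $x_1,\dots,x_{k-1}\in\{a,b\}$. Reweight each arm $i<k$ by $1/p_i$ at $a$ and by $1/q_i$ at $b$. By (4.7), the odds of $x_i=a$ against $x_i=b$, given all other coordinates, become $(t-b):(a-t)$. This is type IV. □

## 5. Applications.

The first consequence is a converse to the theorem of Gittins and Jones.

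**THEOREM 3.** *Let $k\ge3$. Suppose that ties among the $x_i$ have probability zero and that each arm has positive probability of being best. Then $\mu$ is indexable for some $\beta\in(0,1)$ if and only if the $x_i$ are independent.*

**PROOF.** Types II, III and IV give positive probability to ties off the diagonal. So an indexable $\mu$ agrees off the diagonal with a product measure. If that measure charged the diagonal, its factors would have a common atom, and it would also charge ties off the diagonal. Hence it equals $\mu$. The other direction is type I. □

Two arms allow much more dependence. Write $(x,y)$ for $(x_1,x_2)$, and let $p$ and $q$ be probability densities.

**THEOREM 4.** *Each of the following two-armed priors is indexable for every $\beta$:*

(a) *a density proportional to $p(x)q(y)\{f(x)-f(y)\}/(x-y)$, with $f$ bounded and increasing;*

(b) *a density proportional to $p(x)q(y)\{1+\theta(x-c)(y-c)\}$, with $|\theta|\le1$ and $0\le c\le1$;*

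(c) *any prior under which each arm has two possible values;*

(d) *any prior carried by one horizontal line and one vertical line.*

**PROOF.** By Theorem 1 it is enough to verify (1.1). For (a) this is immediate. For (b), put $X=x-c$ and $Y=y-c$, and note that
$$(X-Y)(1+\theta XY)=X(1-\theta Y^2)-(1-\theta X^2)Y.$$

For (c), number the arms so that the smallest of the four values is a value $b$ of $y$, and let $a$ be the other value of $y$. Take $\alpha_1=D_{12}(\cdot,1_{\{a\}})$, $\nu_1=D_{12}(\cdot,1_{\{b\}})\ge0$, $\alpha_2=-\delta_b$ and $\nu_2=\delta_a$.

For (d), write $\mu=m\otimes\delta_d+\delta_c\otimes m'$. Then
$$D_{12}=(x-d)m\otimes\delta_d-\delta_c\otimes(y-c)m'. \qquad\square$$

Part (b) includes bivariate beta priors of Sarmanov type with equal means (Lee, 1996). Part (d) includes Kakigi's problem. There $(x,y)=(p_0,q_0)$ with probability $s$ and $(x,y)=(p_1,q_1)$ otherwise, where $p_0>q_0$ and $p_1<q_1$. Put $\gamma(a,b)=\max_\sigma h_\sigma(a)/h_\sigma(b)$. Equating the two indices gives the threshold
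$$\frac{s^*}{1-s^*}=\frac{(q_1-p_1)\,\gamma(q_1,q_0)}{(p_0-q_0)\,\gamma(p_0,p_1)} .$$
Thus the threshold found by Keener (1985) is the point at which two indices cross. This does not extend to three hypotheses in general. Take three points off the diagonal, not all on the same side of it, with distinct first coordinates and distinct second coordinates. Then $D_{12}$ has rank three, so by Theorem 2 there is no index for any $\beta$.

Finally, type III frees the discounted form of Feldman's theorem from any assumption on the number of good arms. Rodman (1978) treats one exceptional arm, and Banks and Sundaram (1992) treat independent arms.

**THEOREM 5.** *Let $x_1,\dots,x_k$ be exchangeable with values $a>b$. Then, for every $\beta$ and at every state, any arm with the largest posterior mean is optimal. In particular, this holds when exactly $m$ of the $k$ arms are known to be good.*

**PROOF.** We may assume $|u|>0$. The index (3.2) is $\gamma(a,b)\,u_i(a)/u_i(b)$, and
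$$D_{ij}=(a-b)(\delta_a\otimes\delta_b-\delta_b\otimes\delta_a)\otimes\rho,\qquad\rho\ge0 .$$
Let arm $i$ have the largest index and arm $j$ the largest posterior mean. If their indices are equal, arm $j$ is optimal by Theorem 1. Otherwise $r_j\ge r_i$ forces $\rho(z)=0$. Then $x_i=x_j$ almost everywhere under $\mu_u$, so $G_j(u)=G_i(u)=0$. □
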